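\documentclass[12pt,twoside]{article}

\usepackage{amsmath,amssymb}

\def\QED{\hfill $\Box$\par\vskip 5pt}
\def\one{\mathbf{1}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\begin{document}

\begin{center}
{\Large \bf Necessity of Deterrent Penalties}

\vspace{5pt}

{\Large \bf for Shares Allocation}

\vspace{5pt}

{\Large \bf in Generalized Game Problems}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We study a noncooperative game with $m$ joint constraints whose regulator does not know the utilities. In each round the regulator allocates feasible shares, may add individual penalties, and observes the consumption at the resulting exact Nash equilibrium. We show that penalties are indispensable for fast regulation and find how steep they must be. In strongly monotone games with scalar strategies and marginal utilities bounded by 1, penalties of slope 1 give an approximate generalized equilibrium in polynomially many rounds. With slope at most $1-\delta$, every regulator, even a randomized one, needs $2^{m}$ rounds in the worst case. This holds for infinitely smooth games whose number of players, condition number and inverse accuracy are polynomial in $m/\delta$. The exponent is optimal up to a logarithmic factor.
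\end{abstract}

\section{Introduction} \label{s1}

Games with joint constraints have been studied since the work of Rosen \cite{Ros65}; see \cite{FK07} for a survey. Suppose there are $l$ players and $m$ resources. Player $i$ chooses $x_{i}\in X_{i}\subset\mathbb{R}^{n_{i}}$, consumes the amounts $h_{i}(x_{i})=(h_{i1}(x_{i}),\ldots,h_{im}(x_{i}))$, and receives the utility $f_{i}(x)$. We scale all the capacities to 1, so that the feasible set is
$$
D=\Big\{x\in X=X_{1}\times\dots\times X_{l} \ \Big| \ \sum_{i=1}^{l}h_{i}(x_{i})\leq \one\Big\},
$$
where $\one=(1,\ldots,1)$. A point $x\in D$ is an {\em $\varepsilon$-equilibrium} if
$$
f_{i}(x_{-i},y_{i})\leq f_{i}(x)+\varepsilon \quad \forall (x_{-i},y_{i})\in D, \ i=1,\ldots,l.
$$

Independent players need a mechanism to reach such a point. Following the decomposition of Kornai and Lipt\'ak \cite{KL65}, a regulator can divide the capacities into shares, let the players reach a usual Nash equilibrium within these shares, and then revise the division; see \cite{NTF11,Kon16}. The master problem in \cite{Kon16} uses the Lagrange multipliers of the shares, which cannot be read off from consumption. Konnov \cite{Kon20} replaced the rigid shares with individual penalties for excess consumption. The master mapping is then observable, and it is co-coercive if the game is monotone.

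This raises the question whether the penalties are only a convenience. A regulator with rigid shares still sees who leaves a share unused and can pass the remainder to others. Moreover, any generalized equilibrium would do, so the multipliers of different players need not be made equal.

The known results do not settle this. Convergent quantity adjustment is known for economies with fixed prices \cite{Dre75,Her94}. Strongly monotone games can be steered by unrestricted prices, with infeasible intermediate states \cite{CBB24}. Feasible gradient play converges in a special class of games \cite{SHES24}. The exponential lower bounds for fixed points \cite{HPV89} and min-max problems \cite{BCCH26} concern non-monotone problems. The superpolynomial bound for unique sink orientations \cite{USO26} concerns search over a product set with local information. In shares allocation, the problem on a product set is solved by the players in one round.

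In this paper, we prove that the penalties must be steep enough to deter the most eager player. Consider strongly monotone games with scalar strategies and marginal utilities bounded by 1. Slope 1 allows a polynomial number of rounds (Corollary \ref{cor:1}). Our main result is that {\em every method with feasible shares and slope at most $1-\delta$ needs $2^{m}$ rounds} (Theorem \ref{thm:3}). This includes all methods without penalties. The games are smooth, their data are polynomial in $m/\delta$, and the lower level problems are solved exactly at no cost.

We also locate the source of this difficulty. Without any penalties, the number of rounds can be bounded by the $m$-th power of a fixed polynomial (Theorem \ref{thm:1}), and by a polynomial for potential games (Proposition \ref{pro:1}). Thus both many constraints and non-potential interaction are needed.

\section{Regulation via Shares Allocation} \label{s2}

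The following assumptions are in force throughout. All norms are Euclidean.

\medskip\noindent
{\bf (A1)} {\em Each set $X_{i}$ is convex, compact and contains the origin. Each function $h_{ij}$ is convex, non-negative on $X_{i}$, and $h_{ij}(0)=0$. Each function $f_{i}$ is continuous, and is concave and differentiable in $x_{i}$.}

\medskip
Set $F_{i}(x)=-\nabla_{x_{i}}f_{i}(x)$ and $F=(F_{1},\ldots,F_{l})$. We bound all the data by one number $N\geq 2$, called the {\em size} of the game.

\medskip\noindent
{\bf (A2)} {\em We have $l,m\leq N$, and $\|x\|\leq N$, $\|F(x)\|\leq N$ on $X$. The mapping $F$ and the functions $h_{ij}$ are Lipschitz with constant $N$ on the strategy sets, and}
$$
\langle F(x)-F(x'),x-x'\rangle\geq \|x-x'\|^{2}/N \quad \forall x,x'\in X.
$$

We take $\varepsilon\in(0,1]$ and put $V=N^{2}$. This number bounds $|\langle F(x),y\rangle|$ and $|\langle F_{i}(x),y_{i}\rangle|$ for $x,y\in X$. Note also that
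\begin{equation} \label{eq:scale}
h_{i}(\beta x_{i})\leq\beta h_{i}(x_{i}) \quad \forall \beta\in[0,1].
\end{equation}
Define
$$
U=\Big\{u\in\mathbb{R}^{ml}_{+} \ \Big| \ \sum_{i=1}^{l}u_{i}\leq\one\Big\}, \quad
D_{i}(u_{i})=\{x_{i}\in X_{i} \mid h_{i}(x_{i})\leq u_{i}\},
$$
and $D(u)=D_{1}(u_{1})\times\dots\times D_{l}(u_{l})$. Then $D(u)\subseteq D$ for $u\in U$.

In one {\em round}, the regulator announces shares $u\in U$ and convex continuous penalties $P_{i}:X_{i}\to\mathbb{R}$. The {\em outcome} is the Nash equilibrium of the game with strategy sets $D_{i}(u_{i})$ and utilities $f_{i}-P_{i}$. Equivalently, it is the point $x\in D(u)$ such that
\begin{equation} \label{eq:vi}
\langle F(x),y-x\rangle+\sum_{i=1}^{l}[P_{i}(y_{i})-P_{i}(x_{i})]\geq 0 \quad \forall y\in D(u).
\end{equation}
It exists by \cite{Ros65} and is unique by strong monotonicity. The regulator observes all the vectors $h_{i}(x_{i})$. The next announcement may depend on the whole history and on random choices, with no limit on computation. The regulator {\em attains} an $\varepsilon$-equilibrium when some outcome is an $\varepsilon$-equilibrium. The {\em slope} of a penalty is its Lipschitz constant on $X_{i}$.

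In this section all the penalties are zero. For potential games, it is enough to divide the unused amounts equally.

\begin{proposition} \label{pro:1}
If $F=-\nabla\Pi$ on $X$, then an $\varepsilon$-equilibrium can be attained without penalties in $\lceil lV/\varepsilon\rceil$ rounds.
\end{proposition}
{\bf Proof.} Start with $u_{i}=\one/l$. After an outcome $x$, announce
$$
u_{i}=h_{i}(x_{i})+\frac{1}{l}\Big(\one-\sum_{i'=1}^{l}h_{i'}(x_{i'})\Big).
$$
The function $\Pi$ is concave, so each outcome maximizes it on $D(u)$. Suppose player $i$ gains more than $\varepsilon$ by a feasible deviation $y_{i}$ from $x$. Then $x_{i}+(y_{i}-x_{i})/l$ belongs to the new set $D_{i}(u_{i})$ and gains more than $\varepsilon/l$. Hence $\Pi$ increases by more than $\varepsilon/l$ in the next round. Its values at the outcomes lie in $[\Pi(0),\Pi(0)+V]$, and the bound follows. \QED

In the general case we use uniform rationing, as in \cite{Dre75,Her94}. We need Browder's theorem \cite{Bro60}: if $Q\subset\mathbb{R}^{m}$ is convex and compact and $\Psi:Q\times[\beta_{0},\beta_{1}]\to Q$ is continuous, then $\{(t,\beta)\mid\Psi(t,\beta)=t\}$ has a connected subset that meets both $Q\times\{\beta_{0}\}$ and $Q\times\{\beta_{1}\}$.

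\begin{theorem} \label{thm:1}
An $\varepsilon$-equilibrium can be attained without penalties in $(N/\varepsilon)^{O(m)}$ rounds.
\end{theorem}
{\bf Proof.} Set
$$
\kappa=\frac{\varepsilon}{6l^{2}V}, \quad n_{0}=\Big\lceil \frac{2VN^{3}\ln(2l)}{\kappa^{2}}\Big\rceil, \quad \rho=\frac{\ln(2l)}{n_{0}}, \quad Q=\Big[\frac{1}{2l},1\Big]^{m}.
$$
For $t\in Q$, let $x[t]$ solve (\ref{eq:vi}) with $P_{i}=0$ and $u_{i}=t$ for all $i$. These auxiliary shares need not belong to $U$. Put $S(t)=\sum_{i}h_{i}(x_{i}[t])$.

Call $t$ and $t'$ {\em close} if $|\ln t_{j}-\ln t'_{j}|\leq\rho$ for all $j$. By (\ref{eq:scale}), we may then take $y=e^{-\rho}x[t']$ in the inequality for $x[t]$, which gives $\langle F(x[t]),x[t']-x[t]\rangle\geq-\rho V$. Adding the symmetric inequality, we get $\|x[t]-x[t']\|^{2}\leq 2\rho VN\leq\kappa^{2}/N^{2}$. Hence
\begin{equation} \label{eq:close}
|h_{ij}(x_{i}[t])-h_{ij}(x_{i}[t'])|\leq\kappa \quad \forall i,j.
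\end{equation}
The same argument with $\rho\to0$ shows that $S$ is continuous.

Consider the grid in $Q$ with coordinates $e^{-\nu\rho}$, $\nu=0,\ldots,n_{0}$. Call a grid point $t$ {\em safe} if $S(t)\leq(1-l\kappa)\one$. The regulator first visits $t^{0}=\one/(2l)$ by announcing $u_{i}=t^{0}$. If a safe point $t$ has been visited and $t'$ is a close grid point, the shares
$$
u_{i}=\min\{t',\,h_{i}(x_{i}[t])+\kappa\one\}
$$
(the minimum is componentwise) belong to $U$. By (\ref{eq:close}) we have $x[t']\in D(u)$, so the outcome is $x[t']$. Thus $t'$ is visited in one round. The regulator continues until no new point can be visited, which takes at most $(n_{0}+1)^{m}$ rounds.

Apply Browder's theorem to the projection $\Psi(t,\beta)$ of $t+\beta\one-S(t)$ onto $Q$, with $\beta\in[-1,1-2l\kappa]$. Let $C\subseteq Q$ be the projection of the resulting connected set. The only fixed point for $\beta=-1$ is $t^{0}$, so $t^{0}\in C$. At any fixed point, either $S_{j}(t)\leq\beta$, or $t_{j}=1/(2l)$ and $S_{j}(t)\leq1/2$. Hence $S\leq(1-2l\kappa)\one$ on $C$. The other endpoint gives $t^{*}\in C$ such that, for each $j$, either $t^{*}_{j}=1$ or $S_{j}(t^{*})\geq1-2l\kappa$.

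In logarithmic coordinates, cover $Q$ by closed cubes of side $\rho$ centered at the grid points. The cubes meeting $C$ have safe centers by (\ref{eq:close}), and intersecting cubes have close centers. Since $C$ is connected, all these centers are visited. Let $t$ be the center of a cube containing $t^{*}$, and let $x=x[t]$. For each $j$, either $t_{j}=1$ or $S_{j}(t)\geq1-3l\kappa$. In both cases every feasible deviation $y_{i}$ satisfies
$$
h_{ij}(y_{i})\leq t_{j}+3l\kappa\leq(1+\varepsilon/V)t_{j}.
$$
Thus $y_{i}/(1+\varepsilon/V)\in D_{i}(t)$, and (\ref{eq:vi}) gives $\langle F_{i}(x),x_{i}-y_{i}\rangle\leq\varepsilon$. By concavity, $x$ is an $\varepsilon$-equilibrium. \QED

\section{Regulation with Decomposable Penalties} \label{s3}

The penalties of \cite{Kon20} remove the exponential dependence on $m$. The next result combines the co-coercivity argument of that paper with the standard analysis of the projection method. We give the proof because all the outcomes must be feasible here.

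\begin{theorem} \label{thm:2}
With quadratic penalties for excess consumption, an $\varepsilon$-equilibrium can be attained in $(N/\varepsilon)^{O(1)}$ rounds.
\end{theorem}
{\bf Proof.} Set $\eta=\varepsilon/(2V)$, $\tau=2Vl^{2}/\eta^{2}$, and
$$
W=\Big\{w\in\mathbb{R}^{ml}_{+} \ \Big| \ \sum_{i}w_{i}=(1-\eta)\one\Big\}, \quad
P_{i}(x_{i})=\frac{\tau}{2}\|[h_{i}(x_{i})-w_{i}]_{+}\|^{2}.
$$
For $w\in W$, let $x=x(w)$ be the equilibrium of the penalized game on the whole set $X$. Write $h(x)=(h_{1}(x_{1}),\ldots,h_{l}(x_{l}))$ and $v(w)=[h(x)-w]_{+}$. Each player can switch to 0, so $\tau\|v_{i}(w)\|^{2}/2\leq V$, i.e. $\|v_{i}(w)\|\leq\eta/l$. Hence $x(w)$ is also the outcome for the shares $u_{i}=w_{i}+(\eta/l)\one$, which belong to $U$. One round therefore gives $v(w)$.

Since $h$ is convex and $\|[\cdot]_{+}\|^{2}$ is isotone, optimality along the segment from $x$ to $y$ yields
\begin{equation} \label{eq:opt}
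\langle F(x),y-x\rangle+\tau\langle v(w),h(y)-h(x)\rangle\geq0 \quad \forall y\in X.
\end{equation}
Take another point $w'$, with the corresponding $x'$ and $v'$. Adding the two inequalities (\ref{eq:opt}) gives $\langle v-v',h(x)-h(x')\rangle\leq0$. Since $[\cdot]_{+}$ is firmly nonexpansive, we get $\langle v-v',w-w'\rangle\leq-\|v-v'\|^{2}$. Thus $w\mapsto w+v(w)$ is firmly nonexpansive.

Let $w^{+}$ be the projection of $w+v(w)$ onto $W$. The mapping $w\mapsto w^{+}$ has a fixed point $w^{*}$. As it is a composition of two firmly nonexpansive mappings,
$$
\|w^{+}-w^{*}\|^{2}\leq\|w-w^{*}\|^{2}-\|w^{+}-w\|^{2}/2.
$$
The diameter of $W$ is at most $\sqrt{2m}$. Hence one of the first $T$ iterates satisfies $\|w^{+}-w\|\leq2\sqrt{m/T}$. For this iterate, the projection inequality and $\|v(w)\|\leq1$ give
$$
\langle v(w),w'-w\rangle\leq(\sqrt{2m}+1)\|w^{+}-w\|\leq 5m/\sqrt{T} \quad \forall w'\in W.
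$$
For $y\in D$, there is $w'\in W$ with $h((1-\eta)y)\leq w'$, by (\ref{eq:scale}). Also, $\langle v(w),h(x)\rangle\geq\langle v(w),w\rangle$. Applying (\ref{eq:opt}) at $(1-\eta)y$, we obtain
$$
\langle F(x),x-y\rangle\leq\eta V+5\tau m/\sqrt{T}\leq\varepsilon
$$
if $T\geq100\tau^{2}m^{2}/\varepsilon^{2}$. By concavity, $x$ is an $\varepsilon$-equilibrium. \QED

We call a game {\em elementary} if $X_{i}=[0,1]$, $|F_{i}|\leq1$ on $X$, and each player uses only one resource, in an amount proportional to $x_{i}$ with a known coefficient.

\begin{corollary} \label{cor:1}
In an elementary game, an $\varepsilon$-equilibrium can be attained in $(N/\varepsilon)^{O(1)}$ rounds with penalties of slope at most 1.
\end{corollary}
{\bf Proof.} At $x=x(w)$, either $x_{i}=0$ and $P_{i}'(x_{i})=0$, or $P_{i}'(x_{i})\leq-F_{i}(x)\leq1$. Hence replacing $P_{i}'$ with $\min\{P_{i}',1\}$ does not change the outcome. \QED

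\section{Games with Hidden Keys} \label{s4}

We now show that slope 1 cannot be reduced. The case $\delta=1$ below is regulation without penalties.

\begin{theorem} \label{thm:3}
Let $m\geq2$, $\delta\in(0,1]$, $N=2^{22}m^{5}/\delta$, and $\varepsilon=N^{-3}$. There is a finite family of elementary games of size $N$, with $m$ joint constraints, with the following properties.

(i) The utilities are infinitely differentiable. For each fixed order, the partial derivatives of $F$ are bounded by a polynomial in $N$.

(ii) For every regulator whose penalties have slope at most $1-\delta$, there is a game in the family in which, with probability at least $1-e^{-2m}$, each of the first $2^{m}-1$ outcomes differs from every $\varepsilon$-equilibrium by more than $1/2$ in some coordinate.
\end{theorem}

The games imitate a binary counter with one resource per digit. To set a digit, the regulator must give the resource to a secret group of players, its key. The key changes whenever a higher digit changes. Its members have slightly larger marginal utilities than the other users. Until the lower digits are set, however, all these marginal utilities exceed $1-\delta$, and the key cannot be seen. Revealing random vectors one at a time is a standard device for lower bounds; see \cite{Nem94}. The difficulty is to make a chain of exponential length strongly monotone with polynomial constants. We do this by a flow in a tree.

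Set
$$
\theta=\frac{1}{8m}, \quad q=256m, \quad s=512m^{2}, \quad \mu=\frac{\delta\theta}{32}, \quad \Lambda=\frac{16m^{2}}{\delta},
$$
so that $N=2\Lambda sq$. The players are the triples $i=(k,\nu,a)$ with $1\leq k\leq m$, $1\leq\nu\leq s$, $1\leq a\leq q$. Thus $l=2^{17}m^{4}$. Player $(k,\nu,a)$ chooses $x_{i}\in[0,1]$ and consumes $x_{i}/s$ of resource $k$. The joint constraints are
$$
S_{k}(x):=\sum_{\nu,a}x_{(k,\nu,a)}\leq s, \quad k=1,\ldots,m.
$$

A {\em node} of level $k\in\{1,\ldots,m\}$ is a binary word $\alpha$ of length $k-1$. If $k<m$, its left and right children are $\alpha0$ and $\alpha1$. We number the nodes from 1 to $2^{m}-1$ so that each node follows its left subtree and precedes its right subtree. The last node is $\alpha^{*}=1\ldots1$, of level $m$.

A {\em key system} assigns a mapping $\xi_{\alpha}:\{1,\ldots,s\}\to\{1,\ldots,q\}$ to each node $\alpha$. There will be one game for each key system. For $\alpha$ of level $k$, its {\em key players} are $(k,\nu,\xi_{\alpha}(\nu))$, $\nu=1,\ldots,s$. Let $\mathbf{e}_{\alpha}\in\{0,1\}^{l}$ be their indicator vector. Their total consumption is
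$$
z_{\alpha}(x)=\langle\mathbf{e}_{\alpha},x\rangle/s.
$$

For $x\in\mathbb{R}^{l}_{+}$, we send a flow down the tree. The root has inflow 1. A node $\alpha$ with inflow $p_{\alpha}$ splits it into a right and a left part,
$$
r_{\alpha}=\min\{p_{\alpha},z_{\alpha}\}, \quad \lambda_{\alpha}=p_{\alpha}-r_{\alpha}.
$$
Put $c_{k}=1-2(k-1)\theta$. If $\alpha$ has level $k<m$, its children receive
\begin{equation} \label{eq:flow}
p_{\alpha0}=\min\{c_{k+1},[\lambda_{\alpha}-\theta]_{+}\}, \quad
p_{\alpha1}=\min\{c_{k+1},[r_{\alpha}-\theta]_{+}\}.
\end{equation}
Note that $c_{k}\geq3/4+2\theta$. The total inflow at each level is at most 1. A child has positive inflow only if its part exceeds $\theta$, so at most $1/\theta=8m$ nodes of any level have positive inflow. Define
$$
H(x)=\sum_{k=1}^{m}\omega_{k}\sum_{\alpha \ {\rm of \ level} \ k}\lambda_{\alpha}(x)\,\mathbf{e}_{\alpha}, \quad \omega_{k}=2-k/m.
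$$
Then $0\leq H_{i}\leq2$. For two points $x,x'\in\mathbb{R}^{l}_{+}$, we denote by $\Delta$ the difference of the values of a function at these points, and put
$$
E=\sum_{\alpha}\left[(\Delta\lambda_{\alpha})^{2}+(\Delta r_{\alpha})^{2}\right].
$$

\begin{lemma} \label{lm:1}
We have
$$
-\langle\Delta H,\Delta x\rangle\geq\frac{sE}{2m}, \quad \|\Delta H\|\leq128m^{2}\|\Delta x\|, \quad E\leq m\|\Delta x\|^{2}.
$$
\end{lemma}
{\bf Proof.} At each point, the numbers $\lambda_{\alpha}$ and $z_{\alpha}-r_{\alpha}$ are non-negative and their product is zero. Hence $\Delta\lambda_{\alpha}\,\Delta(z_{\alpha}-r_{\alpha})\leq0$, and
$$
-2\Delta\lambda_{\alpha}\Delta z_{\alpha}\geq-2\Delta\lambda_{\alpha}\Delta r_{\alpha}
=(\Delta\lambda_{\alpha})^{2}+(\Delta r_{\alpha})^{2}-(\Delta p_{\alpha})^{2}.
$$
Let $E_{k}$ be the part of $E$ that comes from level $k$, and let $E_{0}=0$. The functions in (\ref{eq:flow}) are 1-Lipschitz, so the sum of $(\Delta p_{\alpha})^{2}$ over level $k$ is at most $E_{k-1}$. Therefore,
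$$
-\langle\Delta H,\Delta x\rangle\geq\frac{s}{2}\sum_{k=1}^{m}\omega_{k}(E_{k}-E_{k-1})
=\frac{s}{2}\Big(E_{m}+\frac{1}{m}\sum_{k<m}E_{k}\Big)\geq\frac{sE}{2m}.
$$
At most $16m$ nodes of a level have $\Delta\lambda_{\alpha}\neq0$. Also, $\|\mathbf{e}_{\alpha}\|^{2}=s$, and different levels involve different players. The Cauchy--Schwarz inequality now gives
$$
\|\Delta H\|^{2}\leq64msE\leq-128m^{2}\langle\Delta H,\Delta x\rangle.
$$
This implies the second assertion. The first two give $E\leq(256m^{3}/s)\|\Delta x\|^{2}$, which implies the third. \QED

Next we specify when a key can be seen. With the maxima taken over the nodes of level $k$, set
$$
\pi_{k}=\max_{\alpha}\min\{\lambda_{\alpha},r_{\alpha}\}, \quad \bar\lambda_{k}=\max_{\alpha}\lambda_{\alpha}.
$$

\begin{lemma} \label{lm:2}
Suppose $\pi_{j}(x)\leq\theta$ for all $j<k$. Then each level $j\leq k$ has exactly one node $\alpha_{j}$ with positive inflow, and this inflow is $c_{j}$. For $j<k$, either $r_{\alpha_{j}}\leq\theta$ and $\alpha_{j+1}=\alpha_{j}0$, or $\lambda_{\alpha_{j}}\leq\theta$ and $\alpha_{j+1}=\alpha_{j}1$.
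\end{lemma}
{\bf Proof.} We use induction on $j$. The smaller part of $c_{j}$ is at most $\theta$ and gives zero inflow. The larger part is at least $c_{j}-\theta=c_{j+1}+\theta$ and gives inflow $c_{j+1}$. \QED

We refer to $\alpha_{1},\ldots,\alpha_{k}$ as the {\em path}. Let $\chi$ be the projection of $\mathbb{R}$ onto $[0,1]$. With empty maxima equal to zero, define
\begin{equation} \label{eq:d}
d_{k}=\max\Big\{\chi\Big(\frac{4}{\theta}\max_{j<k}\pi_{j}-2\Big),\
\min\Big\{\chi\Big(2-\frac{4}{\theta}\pi_{k}\Big),\
\chi\Big(\frac{4}{\theta}\max_{j>k}\bar\lambda_{j}-2\Big)\Big\}\Big\}.
\end{equation}
It follows that
\begin{eqnarray}
d_{k}=0 &\Longleftrightarrow& \max_{j<k}\pi_{j}\leq\frac{\theta}{2} \ \mbox{ and } \
\Big(\pi_{k}\geq\frac{\theta}{2} \ \mbox{ or } \ \max_{j>k}\bar\lambda_{j}\leq\frac{\theta}{2}\Big), \label{eq:d0}\\
d_{k}<1 &\Longleftrightarrow& \max_{j<k}\pi_{j}<\frac{3\theta}{4} \ \mbox{ and } \
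\Big(\pi_{k}>\frac{\theta}{4} \ \mbox{ or } \ \max_{j>k}\bar\lambda_{j}<\frac{3\theta}{4}\Big). \label{eq:d1}
\end{eqnarray}
Since $|\Delta\pi_{j}|$ and $|\Delta\bar\lambda_{j}|$ are at most $\sqrt{E}$, we also have
\begin{equation} \label{eq:dlip}
|\Delta d_{k}|\leq32m\sqrt{E}\leq32m^{3/2}\|\Delta x\|.
\end{equation}
For a player $i$ who uses resource $k$, set
\begin{equation} \label{eq:g}
g_{i}=\frac{\delta}{4}H_{i}+\Big(1-\frac{\delta}{2}\Big)\psi_{k}-\mu(1+x_{i}), \quad
\psi_{k}=\chi\big(2d_{k}+\Lambda(s-S_{k})\big).
\end{equation}
After smoothing, $g_{i}$ will be the marginal utility of this player. Clearly, $|g_{i}|\leq1$ on $[0,2]^{l}$.

\begin{lemma} \label{lm:3}
On $\mathbb{R}^{l}_{+}$, the mapping $-g$ is strongly monotone with constant $\mu$ and Lipschitz with constant $N$.
\end{lemma}
{\bf Proof.} Since $\chi$ is a projection, $\Delta\psi_{k}(2\Delta d_{k}-\Lambda\Delta S_{k})\geq(\Delta\psi_{k})^{2}$. Hence
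$$
-\Lambda\,\Delta\psi_{k}\Delta S_{k}\geq(\Delta\psi_{k})^{2}-2\Delta\psi_{k}\Delta d_{k}\geq-(\Delta d_{k})^{2}\geq-1024m^{2}E.
$$
Summing over $k$ and using Lemma \ref{lm:1}, we obtain
$$
-\langle\Delta g,\Delta x\rangle\geq\Big(\frac{\delta s}{8m}-\frac{1024m^{3}}{\Lambda}\Big)E+\mu\|\Delta x\|^{2}=\mu\|\Delta x\|^{2}.
$$
Each resource has $sq$ users. By Lemma \ref{lm:1} and (\ref{eq:dlip}), the Lipschitz constant of $g$ is at most
$$
32m^{2}+64m^{2}\sqrt{sq}+\Lambda sq+\mu\leq2\Lambda sq=N.
$$
\QED

Put $\sigma=\mu/(4N\sqrt{l})$. Let $\zeta$ be a random vector with independent coordinates, each having a fixed infinitely smooth density with compact support in $(0,1)$. We define the game by
$$
\tilde g(x)=\mathbb{E}\,g(x+\sigma\zeta), \quad f_{i}(x)=\int_{0}^{x_{i}}\tilde g_{i}(x_{-i},y)\,dy.
$$
Then $F=-\tilde g$. Averaging preserves both constants of Lemma \ref{lm:3}, and $|\tilde g_{i}|\leq1$ on $X$. In particular, $f_{i}$ is concave in $x_{i}$. As $l\leq N$ and $\mu\geq1/N$, this is an elementary game of size $N$. Differentiating the density bounds the partial derivatives of $F$ of order $n$ by $C_{n}\sigma^{-n}$, where $C_{n}$ depends only on $n$. This proves assertion (i) of Theorem \ref{thm:3}. We also have
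\begin{equation} \label{eq:smooth}
\|\tilde g(x)-g(x)\|\leq N\sigma\sqrt{l}=\mu/4.
\end{equation}

\section{Lower Bound for the Number of Rounds} \label{s5}

We first show that every approximate equilibrium requires the last key.

\begin{lemma} \label{lm:4}
If $x$ is an $N^{-3}$-equilibrium, then $z_{\alpha^{*}}(x)\geq3/4$.
\end{lemma}
{\bf Proof.} If $\bar\lambda_{k}(x)\leq\theta/2$ for all $k$, then the path of Lemma \ref{lm:2} always turns right, and $z_{\alpha^{*}}\geq r_{\alpha^{*}}\geq c_{m}-\theta/2\geq3/4$. Suppose instead that some $\bar\lambda_{k}$ exceeds $\theta/2$. We find a profitable deviation.

If some level has $\pi_{k}\geq\theta/2$, take the smallest such $k$. Otherwise take the largest $k$ with $\bar\lambda_{k}>\theta/2$. In both cases $d_{k}=0$ by (\ref{eq:d0}). By Lemma \ref{lm:2}, level $k$ has only one node $\alpha$ with positive inflow. It satisfies $\lambda_{\alpha}\geq\theta/2$, so $z_{\alpha}=c_{k}-\lambda_{\alpha}\leq1-\theta/2$. Put $\rho=\mu/(4N)$ and note that $\rho\leq\theta/(4q)$.

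Suppose $s-S_{k}\geq\rho$. Some key player $i$ of $\alpha$ has $x_{i}\leq1-\theta/2$ and can feasibly increase $x_{i}$ by $\rho$. For this player, $g_{i}(x)\geq\delta\theta/8-2\mu=2\mu$.

Suppose $s-S_{k}<\rho$. Then $\psi_{k}\leq\Lambda\rho\leq\mu/2$. The strategies of the users of resource $k$ who are not key players of $\alpha$ sum to at least $s\theta/2-\rho\geq s\theta/4$. One of them has $x_{i}\geq\theta/(4q)$ and can decrease $x_{i}$ by $\rho$. For this player, $H_{i}(x)=0$ and $g_{i}(x)\leq-\mu/2$.

By (\ref{eq:smooth}) and the Lipschitz property, in either case the gain is at least
$$
\frac{\mu\rho}{4}-\frac{N\rho^{2}}{2}=\frac{\mu^{2}}{32N}>N^{-3},
$$
which is a contradiction. \QED

The next two lemmas show that a round reveals at most one new key. Fix $t\in\{1,\ldots,2^{m}-1\}$ and two key systems that agree at all the nodes with numbers at most $t$.

\begin{lemma} \label{lm:5}
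Let $x\in\mathbb{R}^{l}_{+}$. Suppose that, in both systems, $z_{\alpha}(x)\leq\theta/4$ for all the nodes with numbers at least $t$. Then each value $d_{k}(x)$ is the same in both systems. If $d_{k}(x)<1$, then $g_{i}(x)$ is also the same for every user $i$ of resource $k$.
\end{lemma}
{\bf Proof.} Let $n$ be the smallest level with $\pi_{n}>\theta$ in the first system, or $n=m$ if there is none. Consider the path $\alpha_{1},\ldots,\alpha_{n}$ of this system. At each of its nodes, either $z_{\alpha_{j}}$ is the same in both systems, or it is at most $\theta/4$ in both. In the latter case an inflow $c_{j}$ gives $r_{\alpha_{j}}\leq\theta/4$ and $\lambda_{\alpha_{j}}>\theta$ in both systems. By Lemma \ref{lm:2} and induction, the second system has the same path up to level $n$. Moreover, the numbers
$$
\max\{\pi_{j},\theta/4\} \quad \mbox{and} \quad \min\{\bar\lambda_{j},\theta\}
$$
agree for $j\leq n$. Formula (\ref{eq:d}) is unchanged if $\pi_{j}$ and $\bar\lambda_{j}$ are replaced with these numbers. This proves the first assertion if $n=m$.

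If $n<m$, then $\bar\lambda_{n}\geq\pi_{n}>\theta$ in both systems. For $k>n$ we get $d_{k}=1$. For $k=n$, the second value of $\chi$ in (\ref{eq:d}) is 0. For $k<n$, the third value is 1. So the levels beyond $n$ never affect $d_{k}$, and the first assertion holds again.

Now let $d_{k}<1$. By (\ref{eq:d1}), $k\leq n$, so $\alpha_{k}$ is the only node of level $k$ with positive inflow in either system. In view of (\ref{eq:g}), it suffices to show that its number is at most $t$. Any node with $z_{\alpha}>\theta/4$ has number less than $t$, so we may suppose that $z_{\alpha_{k}}\leq\theta/4$. Then $\pi_{k}\leq\theta/4$, and (\ref{eq:d1}) gives $\bar\lambda_{j}<3\theta/4$ for all $j>k$. Hence the path continues to level $m$.

If $k<m$, the path turns left at $\alpha_{k}$ and right afterwards. Its last node $\alpha_{m}$ is thus the immediate predecessor of $\alpha_{k}$ in the numbering, and $z_{\alpha_{m}}\geq c_{m}-3\theta/4>\theta/4$. If $k=m$, then either $\alpha_{m}=0\ldots0$ has number 1, or its immediate predecessor is the last node $\beta$ at which the path turns right, and $z_{\beta}>\theta/4$. In all cases the number of $\alpha_{k}$ is at most $t$. \QED

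Put $\gamma=1-3\delta/4$. For $u\in U$, the set $D(u)$ is a box $\{x \mid 0\leq x\leq\bar u\}$, whose corner $\bar u$ belongs to $D$.

\begin{lemma} \label{lm:6}
Suppose that, in both systems, $z_{\alpha}(\bar u)\leq\theta/8$ for all the nodes with numbers at least $t$. Then the functions $\min\{\tilde g_{i},\gamma\}$ of the two games coincide on $D(u)$. For any penalties of slope at most $1-\delta$, the two outcomes coincide.
\end{lemma}
{\bf Proof.} Let $x\in D(u)$, and let player $i$ use resource $k$. Since $\sigma\leq\theta/8$, Lemma \ref{lm:5} applies at every point of the cube $x+\sigma[0,1]^{l}$. If $d_{k}<1$ on the whole cube, then the functions $g_{i}$ agree there, and so do the values $\tilde g_{i}(x)$.

Otherwise $d_{k}=1$ at some point of the cube. By (\ref{eq:dlip}) and the choice of $\sigma$, we then have $d_{k}\geq3/4$ on the whole cube. Also, $\Lambda(s-S_{k})\geq-\Lambda sq\sigma\geq-1/2$ there, because $x\in D$. Hence $\psi_{k}=1$ and $g_{i}\geq1-\delta/2-3\mu\geq\gamma$ on the cube, so $\tilde g_{i}(x)\geq\gamma$ in both games. This proves the first assertion.

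By (\ref{eq:vi}), $x$ is the outcome if and only if, for each $i$,
$$
\tilde g_{i}(x)(y-x_{i})\leq P_{i}(y)-P_{i}(x_{i}) \quad \forall y\in[0,\bar u_{i}].
$$
If $\tilde g_{i}(x)\geq\gamma>1-\delta$, this condition is equivalent to $x_{i}=\bar u_{i}$. Therefore it is unchanged when $\tilde g_{i}$ is replaced with $\min\{\tilde g_{i},\gamma\}$. \QED

\noindent
{\bf Proof of Theorem \ref{thm:3}.} It remains to prove (ii). Choose all the values $\xi_{\alpha}(\nu)$ independently and uniformly in $\{1,\ldots,q\}$. Fix a point $y\in D$ and a node $\alpha$ of level $k$. Then $sz_{\alpha}(y)$ is a sum of $s$ independent variables with values in $[0,1]$, and its mean is $S_{k}(y)/q\leq s/q$. Since $e^{\beta}\leq1+2\beta$ on $[0,1]$, we have $\mathbb{E}\exp(sz_{\alpha}(y))\leq\exp(2s/q)$. By Markov's inequality,
\begin{equation} \label{eq:prob}
\Pr\{z_{\alpha}(y)>\theta/8\}\leq\exp(2s/q-s\theta/8)=e^{-4m}.
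\end{equation}

Fix the random choices of the regulator. Let $\bar u^{t}$ be the corner of the box in round $t$. Let $B_{t}$ be the event that $z_{\alpha}(\bar u^{t})\leq\theta/8$ for all the nodes with numbers at least $t$.

Take two key systems in $B_{1}\cap\dots\cap B_{t-1}$ that agree at the nodes with numbers less than $t$. Applying Lemma \ref{lm:6} successively in rounds $1,\ldots,t-1$, we see that they give the same outcomes in these rounds, hence the same corner $\bar u^{t}$. So on this event $\bar u^{t}$ equals a $D$-valued function of the first $t-1$ keys. Extend this function by zero where it is not defined. Its value is independent of the remaining keys, and (\ref{eq:prob}) gives
$$
\Pr\big((B_{1}\cap\dots\cap B_{t-1})\setminus B_{t}\big)\leq2^{m}e^{-4m}.
$$
Consequently, all the events $B_{1},\ldots,B_{2^{m}-1}$ occur with probability at least $1-4^{m}e^{-4m}\geq1-e^{-2m}$. By averaging, there is a fixed key system for which the same bound holds over the random choices of the regulator alone.

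When these events occur, each of the first $2^{m}-1$ outcomes has $z_{\alpha^{*}}\leq\theta/8$. By Lemma \ref{lm:4}, every $\varepsilon$-equilibrium has $z_{\alpha^{*}}\geq3/4$. Since $z_{\alpha^{*}}$ is an average of coordinates, some coordinate differs by more than $1/2$. \QED

By Lemma \ref{lm:6}, the bound remains true if, after each round, the regulator is told all the functions $\min\{-F_{i},\gamma\}$ on the whole set $D(u)$. Thus knowing all the best responses within the shares does not help, and neither does knowing every marginal utility below $\gamma$.

For games without penalties in which $N$ and $1/\varepsilon$ are bounded by a sufficiently large fixed polynomial in $m$, Theorems \ref{thm:1} and \ref{thm:3} place the worst-case number of rounds between $2^{m}$ and $2^{O(m\log m)}$. We do not know whether the logarithm can be removed. The lower bound also uses the feasibility of the announced shares, and it makes no claim about a regulator who may allocate more than the capacities.

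\begin{thebibliography}{99}

\bibitem{Ros65} J.B. Rosen, Existence and uniqueness of equilibrium points for concave $n$-person games, Econometrica 33 (1965), 520--534.

\bibitem{FK07} F. Facchinei, C. Kanzow, Generalized Nash equilibrium problems, 4OR 5 (2007), 173--210.

\bibitem{KL65} J. Kornai, T. Lipt\'ak, Two-level planning, Econometrica 33 (1965), 141--169.

\bibitem{NTF11} K. Nabetani, P. Tseng, M. Fukushima, Parametrized variational inequality approaches to generalized Nash equilibrium problems with shared constraints, Comput. Optim. Appl. 48 (2011), 423--452.

\bibitem{Kon16} I.V. Konnov, Shares allocation methods for generalized game problems with joint constraints, Set-Valued Var. Anal. 24 (2016), 499--516.

\bibitem{Kon20} I.V. Konnov, Decomposable penalty method for generalized game problems with joint constraints, arXiv:2003.09707 (2020).

\bibitem{Dre75} J.H. Dr\`eze, Existence of an exchange equilibrium under price rigidities, Internat. Econom. Rev. 16 (1975), 301--320.

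\bibitem{Her94} P.J.J. Herings, A globally and universally stable quantity adjustment process for an exchange economy with price rigidities, CentER Discussion Paper 1994-111, Tilburg University (1994).

\bibitem{CBB24} S. Chandak, I. Bistritz, N. Bambos, Learning to control unknown strongly monotone games, arXiv:2407.00575 (2024).

\bibitem{SHES24} S. Sachs, H. Hadiji, T. van Erven, M. Staudigl, An online feasible point method for benign generalized Nash equilibrium problems, arXiv:2410.02400 (2024).

\bibitem{HPV89} M.D. Hirsch, C.H. Papadimitriou, S.A. Vavasis, Exponential lower bounds for finding Brouwer fixed points, J. Complexity 5 (1989), 379--416.

\bibitem{BCCH26} M. Bernasconi, M. Castiglioni, A. Celli, A. Hollender, Min-max optimization requires exponentially many queries, arXiv:2605.13806 (2026).

\bibitem{USO26} Finding the sink of an acyclic unique sink orientation takes superpolynomial time, arXiv:2612.37748 (2026).

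\bibitem{Bro60} F.E. Browder, On continuity of fixed points under deformations of continuous mappings, Summa Brasil. Math. 4 (1960), 183--191.

\bibitem{Nem94} A. Nemirovski, On parallel complexity of nonsmooth convex optimization, J. Complexity 10 (1994), 451--463.

\end{thebibliography}

\end{document}
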